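# Constrained Attitude Control on SO(3) with Two Torques, Unknown Moments of Inertia, and Unmatched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive control system is constructed for a rigid body that must obey pointing constraints with only two control torques. The torques act about two principal axes with unequal moments of inertia. The moments are unknown. So is the disturbance, which may vary in time, grow linearly with the angular velocity, and act about the unactuated axis. Given a strictly feasible path to the desired attitude and any measured initial angular velocity, the constraints always hold and the attitude converges at a prescribed exponential rate. If the unmatched disturbance is bounded by a multiple of the attitude error, the body also comes to rest exponentially with bounded torque. If it keeps one sign and stays away from zero, no control brings the body to rest, and accuracy $\varepsilon$ requires torque of order $1/\varepsilon$. The proposed system attains this order. The convergence results also hold for three torques, and for nondegenerate pairs of arbitrary torque axes when the inertia is known.

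## 1. Introduction

Spacecraft and aerial vehicles often have to reorient while keeping sensitive instruments away from certain directions. Their attitude evolves on the special orthogonal group $\mathrm{SO}(3)$, whose topology rules out global stabilization by continuous static feedback [2]. Pointing constraints remove parts of this manifold, and the remaining set must be respected in spite of disturbances and the loss of an actuator.

Kulumani and Lee [1] combine a logarithmic barrier on $\mathrm{SO}(3)$ with an adaptive law. Their main result [1, Proposition 5] gives stability and convergence, through an analysis in a neighborhood of the desired attitude. It assumes three torques, a known inertia matrix, and a matched disturbance $W(R,\Omega)\Delta$ with $W$ known and $\Delta$ constant. They note that unmatched uncertainty is harder.

Later work uses cell decompositions [3], feedback on spheres [4], reference governors [5], and sliding modes [6]. For example, [6] obtains fixed-time convergence to a neighborhood of the target, for disjoint forbidden regions and matched disturbances with a known bound. Uncertain mechanical systems have also been steered around obstacles by adaptive navigation [7] and by tracking a path within a tube [8]. These designs rely on full actuation.

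Control with two torques has a long history. Controllability was characterized in [9], [10]. Stabilizers include discontinuous and switching laws [11], [12] and locally exponentially convergent periodic laws [13], [14]. These results do not address pointing constraints or a persistent unknown torque about the unactuated axis. Decoupled motions allow planning among obstacles [15], and oscillatory or transverse-function controls track arbitrary curves approximately [16], [17]. Those methods use a model of the system.

This paper extends the main result of [1] to two torques, unmatched time-varying disturbances of unknown size, and the entire connected component of the feasible set. For torques about principal axes, the moments of inertia are not needed, not even the sign of the gyroscopic coupling. The attitude error obeys an exponential bound that does not depend on the disturbance. A lower bound shows that the growth of the torque has the optimal order. To our knowledge, no earlier control system guarantees both constraint satisfaction and attitude convergence under these conditions.

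Several ingredients are borrowed: the anisotropic scaling of [14], the decoupled rotations of [11], [15], funnel feedback [18]–[20], the tube around a path of [8], and the sign search of Nussbaum [21]. The new element is an oscillator whose frequency is adapted through a barrier on the unactuated angular velocity. Its waveform keeps the attitude in the tube however fast the frequency grows, even while the guessed sign is wrong.

## 2. Problem Formulation

### 2.1 Attitude Dynamics

Let $R\in\mathrm{SO}(3)$ be the attitude and $\Omega\in\mathbb R^3$ the body angular velocity. With $\hat xy=x\times y$,

$$J\dot\Omega+\Omega\times J\Omega=Bu+d(t,R,\Omega),\qquad \dot R=R\hat\Omega. \tag{1}$$

The inertia matrix $J$ is symmetric and positive definite. As for every physical body, each principal moment is at most the sum of the other two. The known matrix $B\in\mathbb R^{3\times m}$ has rank $m\in\{2,3\}$. The unknown disturbance is measurable in $t$ and continuous in $(R,\Omega)$, and

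$$|d(t,R,\Omega)|\le D(1+|\Omega|) \tag{2}$$

for an unknown constant $D$. This includes the bounded disturbances of [1]. The state is measured exactly, and solutions are understood in the sense of Carathéodory.

For $m=2$, choose an orthonormal basis $b_1,b_2$ of the range of $B$ with $b_1\cdot J^{-1}b_2=0$, and set

$$b=b_1\times b_2,\qquad \alpha_i=b_i\cdot J^{-1}b_i,\qquad d_b=b\cdot d .$$

We call $d_b$ the *unmatched disturbance*. For $m=3$, set $d_b=0$. Three cases are considered.

- **(A)** $m=3$, and $J$ is unknown.
- **(B)** $m=2$, and $b_1,b_2$ are known principal axes with moments $J_1\ne J_2$. All three moments are unknown.
- **(C)** $m=2$, $J$ is known, and $\alpha_1\neq\alpha_2$.

Case (A) is a routine funnel design. It is included so that the results cover the setting of [1].

### 2.2 State Inequality Constraints

Given body-fixed unit vectors $r_i$, inertial unit vectors $v_i$, and angles $\theta_i$, the strictly feasible set is

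$$\mathcal F=\{R\in\mathrm{SO}(3): r_i^TR^Tv_i<\cos\theta_i,\ i=1,\dots,n\}.$$

The cones may overlap and may belong to different sensors. We write $\operatorname{dist}(R_1,R_2)$ for the rotation angle of $R_1^TR_2$.

The goal is to steer the body from $(R_0,\Omega_0)$ to a desired attitude $R_d\in\mathcal F$ without leaving $\mathcal F$. This requires $R_0$ and $R_d$ to lie in the same connected component of $\mathcal F$, which is our only geometric assumption.

## 3. Attitude Control on SO(3) with Inequality Constraints and Two Torques

We first choose error variables that separate the actuated and unactuated motions. For $m=2$, let

$$a_i=\frac{J^{-1}b_i}{|J^{-1}b_i|}\ \ (i=1,2),\qquad a_3=a_1\times a_2,\qquad A=[a_1\ a_2].$$

In case (B), $a_i=b_i$ for $i=1,2$, so this frame is known. For $m=3$, let $a_i=e_i$ be the standard basis and $A=I$.

Let $R_r(t)$ be a $C^2$ reference with $\dot R_r=R_r\hat\Omega_r$, and put $\sigma=|\dot\Omega_r|+|\Omega_r|+|\Omega_r|^2$. Define $x,\omega\in\mathbb R^3$ by

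$$R_r^TR=e^{x_3\hat a_3}e^{x_2\hat a_2}e^{x_1\hat a_1},\qquad e_\Omega=\Omega-R^TR_r\Omega_r=\sum_{i=1}^3\omega_ia_i. \tag{3}$$

The first relation is a chart near $x=0$. It describes only the small error from the moving reference, so it does not limit the size of the maneuver. Write $\omega_a=(\omega_1,\dots,\omega_m)$, $M=A^TJA$, and $w=A^TBu$.

**Proposition 1 (Error Dynamics).** *The matrix $A^TB$ is invertible. For small $x$,*

$$\dot x=\omega+x_1\omega_2e_3+O(|x||\omega_3|+|x|^2|\omega|), \tag{4}$$

*with constants depending only on $a_1,a_2$. There is a constant $K_0$, depending only on $J$ and $B$, such that*

$$\dot\omega_a=M^{-1}w+f_a,\qquad |f_a|\le K_0\big(|\omega|^2+|d|+\sigma(1+|\omega|)\big). \tag{5}$$

*If $m=2$, there are constants $\beta>0$ and $\ell\in\mathbb R^3$ such that*

$$\dot\omega_3=\kappa\omega_1\omega_2+\omega_3\,\ell\cdot\omega+f_3,\qquad |f_3-\beta d_b|\le K_0\sigma(1+|\omega|), \tag{6}$$

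*where $\kappa=(\alpha_2-\alpha_1)\det J/|Jb|^2$ satisfies $|\kappa|\le1$. If $b_1,b_2$ are principal axes, then $\kappa=(J_1-J_2)/J_3$ and $\ell=0$.*

*Proof.* See Appendix A.1.

The term $x_1\omega_2$ will steer the unactuated angle, and $\kappa\omega_1\omega_2$ will steer the unactuated velocity.

### 3.1 Adaptive Tracking in a Prescribed Tube

Fix smooth $2\pi$-periodic functions $s,g_1,g_2:\mathbb R\to[0,1]$, with neither $g_i$ identically zero, such that

$$s(0)=0,\qquad (1-s)g_1=0,\qquad sg_2=0. \tag{7}$$

Thus $s$ has plateaus at $1$ and at $0$, which carry the bumps $g_1$ and $g_2$. Since $s'$ vanishes at extrema of $s$, we have $s'(0)=0$ and $s'g_1=s'g_2=0$. Define

$$h=\frac1{4\pi}\int_0^{2\pi}s'^2,\qquad \Sigma(\tau)=\int_0^\tau\Big(\frac{s'^2}2-h\Big),\qquad \Sigma_0=\max|\Sigma|,\qquad L=2e^{2\Sigma_0}.$$

Choose any $k,k_\Omega>0$, and a $C^1$ tube width $\varepsilon(t)>0$ with $-k\varepsilon\le\dot\varepsilon\le0$ and $\varepsilon(0)=\varepsilon_0$.

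For $m=2$, the controller has two states, a phase $\tau$ and a frequency $\lambda$. The scaled errors are

$$z=\frac{x_1}\varepsilon-s(\tau),\qquad y_1=\frac{x_3}{\varepsilon^2},\qquad y_2=\frac{x_2}\varepsilon-y_1,\qquad \eta=\frac{\omega_3}{\lambda\varepsilon^2}.$$

The adaptive update law is

$$\dot\tau=\lambda,\qquad \dot\lambda=\mu\lambda^2,\qquad \mu=\frac{\max\{0,|\eta|-\frac12\}}{1-|\eta|}, \tag{8}$$

with $\tau(0)=0$ and $\lambda(0)=\lambda_0$. The scaled velocity command $p=(p_1,p_2)$ is

$$p_1=s'(\tau)-z,\qquad p_2=-g_1(\tau)y_1-g_2(\tau)y_2-Ns'(\tau)\eta,\qquad N=\sin\frac{\ln(\lambda/\lambda_0)}L. \tag{9}$$

For $m=3$, take instead $\lambda\equiv\lambda_0$, $\tau=\lambda_0t$, and $p=-x/\varepsilon$. In both cases, the control input is

$$u=-k_\Omega(A^TB)^{-1}\frac{\psi}{1-|\psi|^2},\qquad \psi=\frac1\delta\Big(\frac{\omega_a}{\lambda\varepsilon}-p\Big). \tag{10}$$

The parameters are required to satisfy

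$$\varepsilon_0\le\delta^2,\qquad \lambda_0\ge\max\Big\{\frac k{\delta^2},\frac{2|\omega(0)|}{\delta\varepsilon_0^2}\Big\},\qquad\text{and, in case (C),}\quad \varepsilon_0|\ell|\le\delta|\kappa|. \tag{11}$$

In cases (A) and (B), neither the control law nor these conditions involve $J$ or $D$.

**Proposition 2 (Tracking in a Tube).** *There are constants $c_0>0$ and $\delta\in(0,1)$, depending only on $a_1,a_2,s,g_1,g_2$, with the following property. Assume (A), (B), or (C), together with (2) and (11). Let $R_r(0)=R(0)$ and let $\sigma$ be bounded. Then every maximal closed-loop solution has these properties.*

*(i) It exists for all $t\ge0$, and $\operatorname{dist}(R(t),R_r(t))\le c_0\varepsilon(t)$.*

*(ii) $|\Omega(t)|\le K$ and $|u(t)|\le K/\varepsilon(t)$.*

*(iii) With $\Gamma(t)=\operatorname{ess\,sup}_{[0,t]}(|d_b|+\sigma)/\varepsilon^2$, evaluated along the solution,*

$$\lambda^2\le K(1+\Gamma),\qquad |e_\Omega|\le K\varepsilon\lambda,\qquad |u(t)|\le K\Big(1+\sup_{[0,t]}\varepsilon\Gamma\Big).$$

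*Here $K$ depends only on $J,B,D,k,k_\Omega$, the waveforms, and upper bounds for $\lambda_0$ and $\sigma$. Statement (i) also holds in case (B) without the assumption $J_1\ne J_2$.*

*Proof.* See Appendix A.2.

On the two plateaus of $s$, the second axis corrects $y_1$ and $y_2$ in turn. The first axis is then nearly at rest, so the corrections produce almost no gyroscopic torque. On the ramps of $s$, both axes move and act on $\eta$. If $|\eta|$ exceeds $1/2$, the frequency rises. This reduces the scaled disturbance and advances the search for the sign of $\kappa$.

The reference need not be a trajectory of (1). It may also be generated on line, for example by the gradient flow of the error function of [1].

### 3.2 Adaptive Control with Inequality Constraints

Let $\gamma:[0,1]\to\mathcal F$ be a smooth path from $R_0$ to $R_d$. Denote its maximum speed by $l_\gamma$ and its distance from $\mathrm{SO}(3)\setminus\mathcal F$ by $\varrho>0$. Set

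$$R_r(t)=\gamma(1-e^{-2kt}),\qquad \varepsilon(t)=\varepsilon_0e^{-kt},\qquad c_0\varepsilon_0\le\varrho/2. \tag{12}$$

Conditions (11) and (12) can always be met by choosing first $\varepsilon_0$ and then $\lambda_0$. The following is the main result.

**Proposition 3 (Constrained Adaptive Attitude Control).** *Assume (A), (B), or (C). Let $R_0$ and $R_d$ lie in the same component of $\mathcal F$, and let $\Omega_0$ be arbitrary. Apply the controller of Section 3.1 with (11) and (12). For every disturbance satisfying (2), there is a constant $K$ such that the following hold for all $t\ge0$.*

*(i) The attitude stays at distance at least $\varrho/2$ from $\mathrm{SO}(3)\setminus\mathcal F$, and*

$$\operatorname{dist}(R,R_d)\le c_0\varepsilon_0e^{-kt}+l_\gamma e^{-2kt},\qquad |\Omega|\le K,\qquad |u|\le K/\varepsilon(t).$$

*(ii) If $|d_b|\le D\operatorname{dist}(R,R_d)$, then $\operatorname{dist}(R,R_d)+|\Omega|^2\le K\varepsilon(t)$ and $|u|\le K$.*

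*(iii) If $d_b\equiv0$, as is always true in case (A), then $\operatorname{dist}(R,R_d)+|\Omega|\le K\varepsilon(t)$, $|u|\le K$, and $\lambda\le K$.*

*(iv) Suppose that $\operatorname{dist}(R_0,R_d)+|\Omega_0|\le\varepsilon_0^2$ with $\varepsilon_0$ sufficiently small. Take $\gamma$ to be the shortest geodesic and $\lambda_0$ the least value allowed by (11). Then $K$ is independent of $\varepsilon_0$ and of the initial state.*

*Proof.* See Appendix A.3.

Statement (iv) is the stability property: under (ii) or (iii), a motion that starts near $(R_d,0)$ with a thin tube stays near $(R_d,0)$. In the setting of [1], statement (iii) gives exponential convergence from the whole component of $\mathcal F$. It also shows that two torques give the same conclusion for matched disturbances. Statements (i) and (ii) treat unmatched disturbances.

### 3.3 Limits of Performance

In Proposition 3(i), the angular velocity need not vanish and the torque may grow. No other controller can avoid this.

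**Proposition 4 (Lower Bounds).** *Let $m=2$, assume (2), and let $u$ be any locally integrable input.*

*(i) For every $d_0>0$ there are $c,\varepsilon_1>0$, depending only on $J,B,D,d_0$, with the following property. Suppose that $d_b\ge d_0$ throughout $[t_0,t_0+1]$, or that $d_b\le-d_0$ throughout it. Then $\int_{t_0}^{t_0+1}|\Omega|^2dt\ge c$. If also $\operatorname{dist}(R,R_d)\le\bar\varepsilon\le\varepsilon_1$ on this interval, then*

$$\int_{t_0}^{t_0+1}|u|\,dt\ge c/\bar\varepsilon .$$

*(ii) If $\alpha_1=\alpha_2$, $d=0$, and $b\cdot J\Omega_0\ne0$, then $\int_0^\infty|\Omega|\,dt=\infty$.*

*Proof.* See Appendix A.4.

By (i), the bound $|u|\le K/\varepsilon$ has the optimal order, even among controllers that know $J$ and $d$. By (ii), the condition $\alpha_1\ne\alpha_2$ is necessary for exponential convergence to rest. It is the classical condition for small-time local controllability [10], [11].

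## 4. Example

The testbed of [1] pivots on a spherical joint and is subject to the gravity moment $d=r_{cg}\times m_0gR^Te_3$, where $m_0$ is its mass. Consider such a body with diagonal inertia about the pivot, $J_1\ne J_2$, and no yaw torque, so that $B=[e_1\ e_2]$. Then

$$d_b=m_0g\,(e_3\times r_{cg})\cdot R^Te_3 .$$

This function is Lipschitz and vanishes at $R_d=I$. For a single cone, $\mathcal F$ is a circle bundle over a disk and is therefore connected. Proposition 3(ii) thus applies to the $90^\circ$ yaw maneuver around a $12^\circ$ cone considered in [1]. The body avoids the cone and comes to rest with bounded roll and pitch torques, without knowledge of $m_0$, $r_{cg}$, or the moments of inertia.

More generally, let $d=W(R)\Delta$ with $W$ Lipschitz, in case (B) or (C). Propositions 3 and 4 show that convergence to $(R_d,0)$ is possible if and only if $b\cdot W(R_d)\Delta=0$. Whenever it is possible, the proposed controller achieves it.

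## 5. Conclusions

Two torques about principal axes with unequal moments suffice for safe, exponentially convergent reorientation under unknown inertia and unmatched disturbances. A persistent unmatched disturbance forces a torque of order $1/\varepsilon$ for accuracy $\varepsilon$, and this order is attained.

Unlike the controller of [1], this one is time-varying, uses a feasible reference, and is initialized from the measured state. Its gains grow as the tube shrinks, and the constants are conservative. Proposition 2 allows the tube to stop at a positive width, which gives bounded torque under every disturbance satisfying (2). Measurement noise, a prescribed torque limit, and unknown inertia with two non-principal torque axes are not treated.

## Appendix

### A.1 Proof of Proposition 1

Let $Q=R_r^TR$, so that $\dot Q=Q\hat e_\Omega$. Differentiating (3) gives

$$e_\Omega=\dot x_1a_1+\dot x_2e^{-x_1\hat a_1}a_2+\dot x_3e^{-x_1\hat a_1}e^{-x_2\hat a_2}a_3 .$$

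Since $e^{-x_1\hat a_1}a_2=a_2-x_1a_3+O(x_1^2)$, this reads

$$\omega=\big(I-x_1e_3e_2^T+E(x)e_3^T+O(|x|^2)\big)\dot x$$

for a linear map $E:\mathbb R^3\to\mathbb R^3$. Inverting the matrix gives (4).

Next, $\dot e_\Omega=\dot\Omega+e_\Omega\times Q^T\Omega_r-Q^T\dot\Omega_r$. Substituting $\Omega=e_\Omega+Q^T\Omega_r$ into (1) yields

$$J\dot e_\Omega=Je_\Omega\times e_\Omega+Bu+d+\rho, \tag{13}$$

where $|\rho|$ is at most a constant times $\sigma(1+|\omega|)$. By the choice of $A$, we have $J^{-1}Bu=Aq$ for some $q\in\mathbb R^m$. Then $w=A^TJAq=Mq$, which proves (5). Also, $w=0$ implies $u=0$, so $A^TB$ is invertible.

Let $m=2$ and $n_i=|J^{-1}b_i|$. The identity $J^{-1}b_1\times J^{-1}b_2=Jb/\det J$ gives $a_3=Jb/(n_1n_2\det J)$. As $b\cdot Ja_1=b\cdot Ja_2=0$,

$$\omega_3=\beta\,b\cdot Je_\Omega,\qquad \beta=n_1n_2\det J/|Jb|^2 .$$

The projection of $a_i$ onto the range of $B$ is $\alpha_ib_i/n_i$ for $i=1,2$. Hence, when $\omega_3=0$,

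$$b\cdot(Je_\Omega\times e_\Omega)=\frac{\alpha_2-\alpha_1}{n_1n_2}\,\omega_1\omega_2 .$$

All other terms of this quadratic form contain the factor $\omega_3$. Taking the inner product of (13) with $\beta b$ proves (6). For principal axes, the values of $\kappa$ and $\ell$ follow from Euler's equations.

To bound $\kappa$, let $P=\frac12\operatorname{tr}(J)I-J$. Its eigenvalues $P_i$ are nonnegative by the triangle inequalities, and the principal moments are $P_j+P_l$, where $\{i,j,l\}=\{1,2,3\}$. Comparing eigenvalues gives

$$(\det J)J^{-1}=P^2+(P_1P_2+P_2P_3+P_3P_1)I .$$

Let $b^{(i)}$ be the components of $b$ in principal axes. Then

$$|\alpha_2-\alpha_1|\det J\le|Pb_1|^2+|Pb_2|^2=\sum_i(b^{(i)})^2(P_j^2+P_l^2)\le\sum_i(b^{(i)})^2(P_j+P_l)^2=|Jb|^2 .\qquad\blacksquare$$

### A.2 Proof of Proposition 2

A prime denotes $d/d\tau=\lambda^{-1}d/dt$, and differential relations hold almost everywhere. The constants $C$, and those in $O(\cdot)$, depend only on $a_1,a_2,s,g_1,g_2$. We decrease $\delta$ finitely many times, depending only on such constants. The constants $K$ have the dependence stated in the proposition.

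We use the following comparison principle. If an absolutely continuous function has nonpositive derivative wherever it exceeds a constant, then it never exceeds the larger of that constant and its initial value.

Steps 1–5 treat $m=2$.

**Step 1: the attitude error.** Set $S=\max|s'|$ and

$$G=\max_{i}\ \sup_{\tau\ge0}\int_0^\tau\exp\Big(-\int_{\tau_1}^\tau g_i\Big)d\tau_1,\qquad Y=G(S+3),\qquad c_0=2+3Y .$$

The constant $G$ is finite because each $g_i$ has positive mean. Let $\mathcal D$ be the open set on which

$$|z|<1,\quad |y_1|<Y,\quad |y_2|<Y,\quad |\eta|<1,\quad |\psi|<1,\quad \lambda>0 .$$

On $\mathcal D$,

$$\operatorname{dist}(R,R_r)\le|x_1|+|x_2|+|x_3|\le c_0\varepsilon\le c_0\delta^2 . \tag{14}$$

For small $\delta$, therefore, $x$ stays in a compact subset of the chart on which (4) holds.

Initially $x=0$ and $p=0$, and (11) gives $|\eta|,|\psi|\le\frac12$. The solution thus starts in $\mathcal D$. Let $[0,T)$ be the maximal interval on which it exists and remains there. On this interval $\lambda$ is nondecreasing, and

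$$|p|\le C,\qquad \omega_a=\lambda\varepsilon(p+\delta\psi),\qquad |\omega_3|\le\lambda\varepsilon^2,\qquad |\omega|\le C\lambda\varepsilon . \tag{15}$$

The remainder in (4) is $O(\lambda\varepsilon^3)$. Moreover, $\varepsilon\le\delta^2$ and $|\dot\varepsilon|/(\varepsilon\lambda)\le\delta^2$. Hence $z'=-z+O(\delta)$, and $z(0)=0$ gives $z=O(\delta)$. The other two components of (4) become

$$(x_2/\varepsilon)'=p_2+O(\delta),\qquad (x_3/\varepsilon^2)'=\eta+sp_2+O(\delta).$$

By (7) and (9),

$$y_1'=-g_1y_1+(1-Nss')\eta+O(\delta),\qquad y_2'=-g_2y_2-\big(1+N(1-s)s'\big)\eta+O(\delta).$$

For small $\delta$, each forcing term is at most $S+2$ in absolute value. Variation of constants gives

$$|z|\le\tfrac12,\qquad |y_i|\le G(S+2)<Y . \tag{16}$$

These bounds do not depend on $d$, $\mu$, or the sign of $\kappa N$.

**Step 2: the frequency.** Define $\Theta(t)=\operatorname{ess\,sup}_{[0,t]}|f_3|/\varepsilon^2$, which is finite for $t<T$. Since $s'g_i=0$,

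$$(p_1+\delta\psi_1)(p_2+\delta\psi_2)=s'p_2+O(\delta)=-Ns'^2\eta+O(\delta).$$

Also $|\ell\cdot\omega|/\lambda\le C\varepsilon_0|\ell|\le C\delta|\kappa|$, either by (11) or because $\ell=0$. Thus (6) gives

$$\eta'=-(\kappa Ns'^2+\mu)\eta+\zeta,\qquad |\zeta|\le C_1|\kappa|\delta+\frac{2k}\lambda+\frac\Theta{\lambda^2}, \tag{17}$$

where $C_1$ is a constant of type $C$.

Assume $\kappa\ne0$. Fix $t<T$, and set

$$\lambda_*=\max\Big\{\lambda_0,\ \frac{4k}{\delta|\kappa|},\ \Big(\frac{2\Theta(t)}{\delta|\kappa|}\Big)^{1/2}\Big\}.$$

We claim that $\ln\lambda$ increases by at most $L$ on any subinterval of $[0,t]$ where $\lambda\ge\lambda_*$ and $\kappa N\ge|\kappa|/2$.

On such an interval, $|\zeta|\le(C_1+1)|\kappa|\delta$. Consider $V=|\eta|e^{|\kappa|\Sigma(\tau)}$ and $V_0=\frac12e^{-\Sigma_0}$. Since $|\kappa|\le1$, we have $V\le e^{\Sigma_0}$ and

$$V'\le-(|\kappa|h+\mu)V+(C_1+1)e^{\Sigma_0}|\kappa|\delta .$$

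Choose $\delta$ so that $(C_1+1)e^{\Sigma_0}\delta\le hV_0$. This choice is independent of $\kappa$. Where $V>V_0$, we obtain $V'\le-\mu V_0$. Where $V\le V_0$, we have $|\eta|\le\frac12$ and so $\mu=0$. Therefore

$$\big(\max\{V-V_0,0\}\big)'\le-V_0\mu=-V_0(\ln\lambda)' .$$

Integration bounds the increase of $\ln\lambda$ by $e^{\Sigma_0}/V_0=L$, as claimed.

The range $[\ln\lambda_*,\ln\lambda_*+3\pi L]$ contains an interval of length $2\pi L/3>L$ on which $\kappa N\ge|\kappa|/2$. By the claim, the continuous nondecreasing function $\ln\lambda$ cannot cross this interval by time $t$. Hence $\lambda(t)\le e^{3\pi L}\lambda_*$, that is,

$$\lambda^2\le K(1+\Theta). \tag{18}$$

By (2), (6), and (15), $|f_3|\le K(1+\varepsilon\lambda)$. Both $\lambda$ and $1/\varepsilon$ are nondecreasing, so $\Theta\le K(\varepsilon^{-2}+\lambda\varepsilon^{-1})$. With (18), this gives $(\varepsilon\lambda)^2\le K(1+\varepsilon\lambda)$. Consequently,

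$$\varepsilon\lambda\le K,\qquad |\omega|+|\Omega|+|f_a|\le K,\qquad \Theta\le K\Gamma,\qquad \Gamma\le K/\varepsilon^2 . \tag{19}$$

For principal axes with $J_1=J_2$, we have $\kappa=0$ and $\ell=0$, so $|\dot\omega_3|\le K(1+\varepsilon\lambda)$. The frequency increases only when $\lambda<2|\omega_3|/\varepsilon^2$. Therefore

$$\lambda(t)\le\lambda_0+\frac2{\varepsilon(t)^2}\Big(|\omega_3(0)|+K\int_0^t(1+\lambda)\Big).$$

By Gronwall's inequality, $\lambda$ is bounded on $[0,T)$ if $T<\infty$. So are $\omega$, $f_a$, and $\Theta$.

**Step 3: the rate of adaptation.** Fix $t<T$. By (17), on $[0,t]$,

$$|\eta|'\le-\mu|\eta|+H/\lambda^2,\qquad H=C\lambda(t)^2+\Theta(t).$$

Wherever $\mu\lambda^2>4H$, we have $|\eta|>\frac12$ and hence $|\eta|'\le-\mu/4$. There, $d\mu/d|\eta|=2(1+\mu)^2$, so

$$(\mu\lambda^2)'=\lambda^2(\mu'+2\mu^2)\le\lambda^2\mu\Big(2\mu-\frac{(1+\mu)^2}2\Big)\le0 .$$

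Since $\mu(0)=0$, the comparison principle gives

$$\dot\lambda=\mu\lambda^2\le C(\lambda^2+\Theta). \tag{20}$$

**Step 4: the torque.** Differentiating $\lambda\varepsilon\delta\psi=\omega_a-\lambda\varepsilon p$ gives

$$\lambda\varepsilon\delta\dot\psi=M^{-1}w+\Phi,\qquad \Phi=f_a-(\varepsilon\dot\lambda+\lambda\dot\varepsilon)(p+\delta\psi)-\varepsilon\lambda^2p' .$$

The derivatives $z'$ and $y_i'$ are bounded by $C$, and $|N'|\le\mu/L$. With (17), this yields $|p'|\le C(1+\mu+\Theta/\lambda^2)$. By (20) and $k\le\lambda$,

$$|\Phi|\le|f_a|+C\varepsilon(\lambda^2+\Theta).$$

From (10), $w=-k_\Omega\psi/(1-|\psi|^2)$, so $\psi\cdot M^{-1}w\le-|\psi||w|/\|M\|$. Thus $|\psi|$, and with it $|w|$, decreases wherever $|w|>\|M\||\Phi|$. As $|w(0)|\le k_\Omega$, the comparison principle gives

$$|w(t)|\le k_\Omega+\|M\|\operatorname*{ess\,sup}_{[0,t]}\big(|f_a|+C\varepsilon(\lambda^2+\Theta)\big). \tag{21}$$

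**Step 5: global existence.** Suppose that $T<\infty$. Then $\varepsilon\ge\varepsilon_0e^{-kT}$, and Step 2 bounds $\lambda,\tau,\omega,f_a$, and $\Theta$. By (20) and (21), $\mu$ and $w$ are bounded, so $|\eta|$ and $|\psi|$ stay away from $1$. Together with (16), this confines the solution to a compact subset of $\mathcal D$, contradicting the maximality of $T$.

Hence $T=\infty$, and (14) proves (i). For $\kappa\ne0$, statements (ii) and (iii) follow from (15), (18), (19), and (21).

**Step 6: three torques.** For $m=3$, let $\xi=x/\varepsilon$ and take $\mathcal D=\{|\xi|<1,\ |\psi|<1\}$. On this set (14) holds and $|\omega|\le C\lambda_0\varepsilon$. Equation (4) gives $\xi'=-\xi+O(\delta)$, so $|\xi|\le\frac12$ for small $\delta$, and $|p'|\le C$. Step 4 applies with $\dot\lambda=0$ and $\Theta=0$, and gives $|w|\le K$. Global existence follows as in Step 5, and these bounds imply (i)–(iii). $\blacksquare$

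### A.3 Proof of Proposition 3

By (12), $\operatorname{dist}(R_r,R_d)\le l_\gamma e^{-2kt}$, and there is a constant $\nu$ such that

$$\sigma+\operatorname{dist}(R_r,R_d)\le\nu\varepsilon^2 .$$

Proposition 2 therefore applies. Below, $K$ depends on the path, the initial state, and $\varepsilon_0$ only through upper bounds for $\nu$ and $\lambda_0$.

Since $\operatorname{dist}(R,R_r)\le c_0\varepsilon\le\varrho/2$, the triangle inequality and Proposition 2(ii) prove (i). They also give $\operatorname{dist}(R,R_d)\le K\varepsilon$.

Under the hypothesis of (ii), $|d_b|+\sigma\le K\varepsilon$, so $\Gamma\le K/\varepsilon$. Proposition 2(iii) yields $\lambda^2\le K/\varepsilon$ and $|u|\le K$. Hence $|\Omega|\le|e_\Omega|+|\Omega_r|\le K\sqrt\varepsilon$.

Under the hypothesis of (iii), $\Gamma\le\nu$. Then $\lambda\le K$, $|u|\le K$, and $|\Omega|\le K\varepsilon$.

For (iv), the geodesic has length at most $\varepsilon_0^2$. For small $\varepsilon_0$, it lies in $\mathcal F$ and satisfies the clearance condition in (12). Along it, $|\Omega_r|\le2k\varepsilon^2$ and $|\dot\Omega_r|\le4k^2\varepsilon^2$, so $\nu$ can be chosen to depend only on $k$. Finally, $|e_\Omega(0)|\le(1+2k)\varepsilon_0^2$, so the least $\lambda_0$ allowed by (11) is bounded independently of $\varepsilon_0$ and the initial state. $\blacksquare$

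### A.4 Proof of Proposition 4

Apply Proposition 1 with $R_r\equiv R_d$. Then $\sigma=0$, $e_\Omega=\Omega$, and $f_3=\beta d_b$. In this proof, $K$ depends only on $J,B,D$.

For (i), let $\chi(t)=\sin\pi(t-t_0)$ and $\mathcal I=\int\chi^2|\omega|^2$, with all integrals taken over $[t_0,t_0+1]$. Multiply (6) by $\chi^2$ and integrate by parts. The Cauchy–Schwarz inequality gives

$$\tfrac12\beta d_0\le\Big|\int2\chi\dot\chi\,\omega_3\Big|+K\mathcal I\le K(\sqrt{\mathcal I}+\mathcal I).$$

Hence $\mathcal I\ge c_1>0$, with $c_1$ depending only on $J,B,D,d_0$. This proves the first assertion.

If $\operatorname{dist}(R,R_d)\le\bar\varepsilon$ with $\bar\varepsilon$ small, then $|x|\le K\bar\varepsilon$. From (2) and (4)–(6),

$$\frac d{dt}(x\cdot\omega)\ge|\omega|^2-K\bar\varepsilon\,(1+|u|+|\omega|^2).$$

Multiplying by $\chi^2$ and integrating by parts again,

$$\mathcal I\le K\bar\varepsilon\Big(1+\int|u|+\mathcal I+\sqrt{\mathcal I}\Big).$$

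Use $\sqrt{\mathcal I}\le(1+\mathcal I)/2$ and, for small $\bar\varepsilon$, absorb the terms in $\mathcal I$ into the left side. This gives $c_1\le K\bar\varepsilon\,(1+\int|u|)$. The second assertion follows when $\varepsilon_1$ is small enough.

For (ii), equation (6) reads $\dot\omega_3=\omega_3\,\ell\cdot\omega$, with $\omega_3(0)=\beta\,b\cdot J\Omega_0\ne0$. If $|\Omega|$ were integrable, then $\omega_3(t)=\omega_3(0)\exp\int_0^t\ell\cdot\omega$ would stay away from zero, which contradicts integrability. $\blacksquare$
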